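# A Pathwise Proof of False Evolution Rate Control for Recursive Self-Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving agent tests each proposed update on validation data that it has partly seen before. Gao, Qi and Cui (2026) designed the gate TRUST for this setting and proved that its false evolution rate (FER) is at most a chosen budget $q$. We give a simpler proof, consisting of one deterministic inequality and one identity. The inequality bounds the proportion of false acceptances by $q$ plus the gate's net winnings against unacceptable candidates. The identity splits each of these winnings into three terms of nonpositive mean. No martingale theorem, e-value validity result or multiple testing theorem is invoked. Under the original assumptions, the proof bounds the expected maximum of the proportion over all rounds. We also give short proofs of the other three theorems on TRUST.

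## 1 Introduction

In recursive self-improvement, an agent repeatedly proposes changes to itself and a gate decides which to keep. TRUST (Gao et al., 2026) treats each decision as a sequential test by betting. It shares one error budget among the tests and corrects for the reuse of validation tasks. Its main guarantee, Theorem 2 of that paper, bounds the expected proportion of unacceptable updates among those accepted.

The original proof first certifies each round separately. It bounds a conditional drift, builds a supermartingale, verifies that the crossing time is a stopping time, and applies optional stopping and a conditional Markov inequality. It then combines the rounds by an online multiple testing argument.

The separate certificates are unnecessary. Regard the budget as a gambler's capital, part of which is placed on each candidate. The $r$th acceptance occurs only when the balance on that candidate reaches $1/r$. The proportion of false acceptances is therefore at most the total balance on unacceptable candidates. This total is at most $q$ plus the net winnings on those candidates, and none of those bets is favorable.

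**Our contributions.** (a) We turn this observation into a self-contained proof of FER control, given in full in Appendix A.1. (b) The same proof covers arbitrary random horizons and needs the assumption on reuse bias only on average. (c) We reprove the validity, power and gain theorems of Gao et al. The power proof uses one negative moment in place of their analysis of logarithmic increments.

## 2 Related Work

**Statistical gates for self-improvement.** PACE controls the error of each single decision (Shawn, 2026), and REUSE addresses repeated use of a fixed benchmark (Sun et al., 2026). The model, algorithm and assumptions below are those of Gao et al. (2026). So is the idea of treating fresh and reused tasks separately.

**Hypothesis testing methods.** The allocation in TRUST descends from e-LOND (Xu and Ramdas, 2024) and e-GAI (Zhang et al., 2025). Their proofs take valid e-values as input, as does the refinement of Kuang et al. (2026). Sandoval et al. (2026) combine e-LOND with stopped betting supermartingales. Our first inequality is the self-consistency bound of Wang and Ramdas (2022). Fischer et al. (2024) observed that this bound controls the maximum over time, and Xu et al. (2026) extended that result to online compound e-values.

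**Proof techniques.** Deriving martingale bounds from deterministic inequalities is the approach of Acciaio et al. (2013). Expanding a stopped process into increments is the usual proof of bounded optional stopping, and appears in Lemma 1 of Gao et al. We handle fresh tasks by the principle of deferred decisions (Motwani and Raghavan, 1995). Our power proof is a Chernoff bound, in the form used for betting tests by Forré (2026, Lemma 2.22).

## 3 Problem Formulation

Tasks have distribution $\mathcal D$, and scores lie in $[0,1]$. Write $J(\theta)$ for the expected score of a solver $\theta$ on a random task. In round $t\le T$, a candidate $\widetilde\Theta_t$ challenges the incumbent $\Theta_{t-1}$. The candidate becomes $\Theta_t$ if $A_t=1$, and $\Theta_t=\Theta_{t-1}$ if $A_t=0$. For a tolerance $\varepsilon\in[0,1)$, put

$$
\Delta_t=J(\widetilde\Theta_t)-J(\Theta_{t-1}),\qquad
N_t^\varepsilon=\mathbf 1\{\Delta_t\le-\varepsilon\},\qquad
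R_s=\sum_{t\le s}A_t,\qquad
F_s^\varepsilon=\sum_{t\le s}N_t^\varepsilon A_t .
$$

Round $t$ is *null* if $N_t^\varepsilon=1$. The false evolution rate is $\operatorname{FER}_\varepsilon(T)=\mathbb E[F_T^\varepsilon/(R_T\vee1)]$.

The validation pool $Z_1,\dots,Z_N$ is i.i.d. from $\mathcal D$. Each round draws at most $n\le N$ indices $K_{t,1},K_{t,2},\dots$ uniformly without replacement from the whole pool. At draw $(t,i)$, both solvers are run on $Z_{K_{t,i}}$. Let $D_{t,i}$ be the candidate's score minus the incumbent's, and set $Y_{t,i}=(1+D_{t,i})/2\in[0,1]$.

**Information flow.** Let $\mathcal F_t^{\rm pre}=\mathcal H_{t,0}$ be generated by the history before validation in round $t$, including the candidate and its testing level. The field $\mathcal H_{t,i}$ adds the first $i$ draws and their outcomes. The pool is independent of the initial information and of all random seeds. Each draw uses new seeds to choose its index and to execute the solvers. The run reads $Z_k$ only after index $k$ has been drawn. These are the conventions of Gao et al. (Section 3 and Appendix B.1).

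## 4 The TRUST Gate

### 4.1 Testing Level Allocation

Fix $q,\alpha_{\max}\in(0,1)$ and $0<\rho_{\min}<\rho_{\max}<1$. Before validation, an allocator chooses an $\mathcal F_t^{\rm pre}$-measurable fraction $\rho_t\in[\rho_{\min},\rho_{\max}]$. In TRUST a language model guides this choice, but any rule will do. Starting from $B_1=q$, set

$$
\alpha_t=\min\{\alpha_{\max},\rho_tB_t(R_{t-1}+1)\},\qquad
c_t=\frac{\alpha_t}{R_{t-1}+1},\qquad B_{t+1}=B_t-c_t .
$$

Since $c_t\le\rho_{\max}B_t$, we have $B_t\ge q(1-\rho_{\max})^{t-1}>0$. Consequently

$$
\sum_{t\le T}c_t\le q,\qquad
\alpha_t\ge\alpha_*:=\min\{\alpha_{\max},\rho_{\min}q(1-\rho_{\max})^{T-1}\}>0. \tag{1}
$$

### 4.2 Evidence with Overlap Correction

Let $Q_{t,i}$ indicate that $K_{t,i}$ was drawn in an earlier round. With $p=(1-\varepsilon)/2$ and a fixed $\beta\in[0,1-p]$, define

$$
\zeta_{t,i}=\mathbb E[Q_{t,i}\mid\mathcal H_{t,i-1}],\qquad u_{t,i}=p+\beta\zeta_{t,i}.
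$$

Given $\mathcal H_{t,i-1}$-measurable betting fractions $\eta_{t,i}\in[0,1)$, the evidence starts at $M_{t,0}=1$ and evolves by

$$
M_{t,i}=M_{t,i-1}+\frac{\eta_{t,i}M_{t,i-1}}{u_{t,i}}\,(Y_{t,i}-u_{t,i}). \tag{2}
$$

Each step multiplies the evidence by a number in $(0,1/p]$, so the evidence is positive and bounded.

The gate accepts and ends the round as soon as $M_{t,i}\ge1/\alpha_t$. It rejects if this does not happen within $n$ draws. For draws that are not made, we set $Y_{t,i}=Q_{t,i}=\zeta_{t,i}=\eta_{t,i}=0$. The evidence then stays constant after acceptance, and $A_t=\mathbf 1\{M_{t,n}\ge1/\alpha_t\}$.

## 5 Theoretical Analysis

We begin with FER control, because our proof of it uses none of the other results.

**Assumption 1.** For all $t$ and $i$, on the event that round $t$ is null and $\zeta_{t,i}>0$,
$$\mathbb E[Y_{t,i}\mid\mathcal H_{t,i-1},Q_{t,i}=1]\le p+\beta .$$

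**Theorem 1.** *Under Assumption 1,*

$$
\operatorname{FER}_\varepsilon(T)\le\mathbb E\Big[\max_{s\le T}\frac{F_s^\varepsilon}{R_s\vee1}\Big]\le q .
$$

This contains Theorem 2 of Gao et al. Because of the maximum, $T$ may be replaced by any random time bounded by $T$. Their separate argument for outer stopping times is therefore not needed. Their Theorem 1, on the validity of the evidence, becomes a by-product.

**Theorem 2.** *Under Assumption 1, every stopping time $\sigma\le n$ of $(\mathcal H_{t,i})_i$ satisfies $\mathbb E[M_{t,\sigma}\mid\mathcal F_t^{\rm pre}]\le1$ on the event that round $t$ is null.*

For power, let $U_T=\sum_{t\le T}\mathbf 1\{\Delta_t>0\}$ and $S_T=\sum_{t\le T}A_t\mathbf 1\{\Delta_t>0\}$. The true evolution rate is $\operatorname{TER}(T)=\mathbb E[S_T/(U_T\vee1)]$.

**Assumption 2.** The horizon $T$, the tolerance $\varepsilon\in(0,1)$ and the gate parameters are fixed, while $N,n\to\infty$. Moreover:

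- (a) $\mathbb P(U_T=0)\le r_{N,n}$ for a deterministic sequence $r_{N,n}\to0$.
- (b) $n/N\to0$.
- (c) There are constants $0<\eta_-\le\eta_+<2\varepsilon/(1+\varepsilon)$ with $\eta_{t,i}\in[\eta_-,\eta_+]$ on every draw that is made.

**Theorem 3.** *Under Assumption 2, there is $\kappa>0$ such that, for all large $N$ and $n$,*
$$\operatorname{TER}(T)\ge1-r_{N,n}-Te^{-\kappa n}.$$

**Theorem 4.** *Under Assumptions 1 and 2, with the same $\kappa$ and for all large $N$ and $n$,*

$$
\mathbb E[J(\Theta_T)-J(\Theta_0)]\ge(1-e^{-\kappa n})\sum_{t\le T}\mathbb E[(\Delta_t)_+]
-\sum_{t\le T}\mathbb E\big[A_t\min\{(-\Delta_t)_+,\varepsilon\}+\alpha_t(-\Delta_t-\varepsilon)_+\big].
$$

These two statements are Theorems 3 and 4 of Gao et al., unchanged.

## 6 Conclusion and Limitations

FER control for TRUST follows by accounting for the whole run and then taking one expectation. The contribution is a simplification, and the individual tools are classical. Like the original proof, ours needs a bound on the bias of reused tasks and does not say how to choose $\beta$ from data.

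# Appendix

## A Proof of False Evolution Rate Control

### A.1 Proof of Theorem 1

Put $W_{t,i}=N_t^\varepsilon c_t\,\eta_{t,i}M_{t,i-1}/u_{t,i}$. This weight is nonnegative, bounded and $\mathcal H_{t,i-1}$-measurable. It vanishes unless round $t$ is null and draw $i$ is made.

**Step 1: Bound the proportion on every path.** If $t\le s$ and $A_t=1$, then $c_tM_{t,n}\ge1/(R_{t-1}+1)\ge1/R_s$. Sum over null rounds, expand $M_{t,n}$ by (2), and use $\sum_tc_t\le q$:

$$
\max_{s\le T}\frac{F_s^\varepsilon}{R_s\vee1}
\;\le\;\sum_{t\le T}N_t^\varepsilon c_tM_{t,n}
\;\le\;q+\sum_{t\le T}\sum_{i\le n}W_{t,i}(Y_{t,i}-u_{t,i}). \tag{3}
$$

**Step 2: Each summand has nonpositive mean.** Fix $(t,i)$ and drop these subscripts. Since $u=p+\beta\zeta$,

$$
Y-u=\beta(Q-\zeta)+Q(Y-p-\beta)+(1-Q)(Y-p). \tag{4}
$$

Multiply by $W$ and take expectations. The first term contributes zero by the definition of $\zeta$. The second contributes at most zero by Assumption 1.

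For the third term, let $E_k$ be the event that $(t,i)$ is the first draw of index $k$ in the run. Halt the run when it first selects $k$ or when it selects $K_{t,i}$, whichever comes first. The halted run reads neither $Z_k$ nor the execution seeds of draw $(t,i)$, so it is independent of them. It determines $E_k$, and on $E_k$ it determines $W$ and both solvers. Integrating over $Z_k$ and those seeds therefore replaces $Y$ by $(1+\Delta_t)/2$ on $E_k$. Summing over $k$ gives

$$
\mathbb E[W(1-Q)Y]=\mathbb E\Big[W(1-Q)\frac{1+\Delta_t}{2}\Big]. \tag{5}
$$

Wherever $W>0$, the round is null and $(1+\Delta_t)/2\le p$. So the third term also contributes at most zero. Taking expectations in (3) proves the theorem. ∎

### A.2 Relation to existing proofs

The shortest route we know through existing results has four stages:

1. Bound the conditional drift of $Y_{t,i}$.
2. Show that the evidence is a supermartingale on the random null event.
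3. Apply optional stopping or Ville's inequality conditionally on $\mathcal F_t^{\rm pre}$.
4. Combine the rounds by the conditioning argument of Zhang et al. (2025, Theorem 3.1).

Step 2 above does the work of stage 1, including a proof that undrawn tasks remain fresh. Stages 2 to 4 are replaced by the single deterministic line (3). Early stopping needs no treatment, because it only sets some weights to zero.

Assumption 1 enters only through the middle term of (4). Without it, the same proof gives

$$
\mathbb E\Big[\max_{s\le T}\frac{F_s^\varepsilon}{R_s\vee1}\Big]\le q+\mathbb E\sum_{t,i}W_{t,i}Q_{t,i}(Y_{t,i}-p-\beta).
$$

It is thus enough that this one expectation be nonpositive. Excess bias on some histories may be offset on others, and the evidence need not be a supermartingale.

## B Proof of Conditional Evidence Validity

### B.1 Proof of Theorem 2

Step 2 of Appendix A.1 used only the properties of $W$ listed before Step 1. Let $E\in\mathcal F_t^{\rm pre}$ be contained in the event that round $t$ is null. By (2),

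$$
\mathbf 1_E\,(M_{t,\sigma}-1)=\sum_{i\le n}\mathbf 1_E\,\mathbf 1\{\sigma\ge i\}\,\frac{\eta_{t,i}M_{t,i-1}}{u_{t,i}}\,(Y_{t,i}-u_{t,i}).
$$

Each coefficient has those properties, since $\{\sigma\ge i\}\in\mathcal H_{t,i-1}$. Hence $\mathbb E[\mathbf 1_E(M_{t,\sigma}-1)]\le0$ for every such $E$, which is the claim. ∎

### B.2 Mixtures

Gao et al. also use mixtures $\sum_\ell\pi_\ell M_{t,i}^{(\ell)}$ with $\mathcal F_t^{\rm pre}$-measurable convex weights. As is familiar in testing by betting (Waudby-Smith and Ramdas, 2024), a mixture is itself a betting process. It satisfies (2) with

$$
\eta_{t,i}=\frac{\sum_\ell\pi_\ell M_{t,i-1}^{(\ell)}\eta_{t,i}^{(\ell)}}{\sum_\ell\pi_\ell M_{t,i-1}^{(\ell)}}\in[0,1).
$$

Theorems 1 and 2 therefore cover mixtures as stated.

## C Proof of True Evolution Rate Convergence

We prove that, for some $\kappa>0$ and all large $N$ and $n$,

$$
\mathbb P(A_t=0\mid\mathcal F_t^{\rm pre})\le e^{-\kappa n}\qquad\text{on }\{\Delta_t>0\}. \tag{6}
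$$

Theorem 3 then follows by taking expectations in

$$
1-\frac{S_T}{U_T\vee1}\le\mathbf 1\{U_T=0\}+\sum_{t\le T}(1-A_t)\mathbf 1\{\Delta_t>0\}.
$$

**Step 1: Bound a negative moment of one bet.** At any draw, at least $N-n+1$ indices are available and at most $(T-1)n$ of them were used earlier. Thus $\zeta_{t,i}\le z:=(T-1)n/(N-n+1)$. By Assumption 2(b), $z\to0$, so we may assume $z<1$.

Equation (5) holds for every bounded $\mathcal H_{t,i-1}$-measurable $W$ that vanishes when the draw is not made. Hence, on a draw made with $\Delta_t>0$,

$$
\mathbb E[Y_{t,i}\mid\mathcal H_{t,i-1}]\ge\frac{1-z}{2},\qquad u_{t,i}\le p+\beta z .
$$

For $\lambda>0$, the function $y\mapsto(1-\eta+\eta y/(p+\beta z))^{-\lambda}$ is convex and decreasing. Bounding it by its chord on $[0,1]$ gives, on such a draw,

$$
\mathbb E\big[(M_{t,i}/M_{t,i-1})^{-\lambda}\mid\mathcal H_{t,i-1}\big]\le f(\lambda,\eta_{t,i},z),
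$$

where

$$
f(\lambda,\eta,z)=\frac{1+z}{2}(1-\eta)^{-\lambda}+\frac{1-z}{2}\Big(1-\eta+\frac{\eta}{p+\beta z}\Big)^{-\lambda}.
$$

**Step 2: Choose the exponent.** We have $f(0,\eta,0)=1$ and

$$
\partial_\lambda f(0,\eta,0)=-\frac12\log\Big(1+\frac{\eta\,[2\varepsilon-(1+\varepsilon)\eta]}{1-\varepsilon}\Big).
$$

By Assumption 2(c), this derivative is negative at $\eta=\eta_\pm$. So we can fix $\lambda,\kappa>0$ with $f(\lambda,\eta_\pm,0)<e^{-2\kappa}$. Continuity in $z$ and convexity in $\eta$ give $f(\lambda,\eta,z)\le e^{-2\kappa}$ throughout $[\eta_-,\eta_+]$ for all large $N$ and $n$.

**Step 3: Iterate.** Let $X_0=1$ and $X_i=M_{t,i}^{-\lambda}\,\mathbf 1\{\text{draw }i\text{ is made}\}$. The indicator is $\mathcal H_{t,i-1}$-measurable and nonincreasing in $i$. On $\{\Delta_t>0\}$, it follows that $\mathbb E[X_i\mid\mathcal H_{t,i-1}]\le e^{-2\kappa}X_{i-1}$.

If $A_t=0$, all $n$ draws are made and $M_{t,n}<1/\alpha_*$ by (1), so $X_n>\alpha_*^\lambda$. Therefore, on $\{\Delta_t>0\}$,

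$$
\mathbb P(A_t=0\mid\mathcal F_t^{\rm pre})\le\alpha_*^{-\lambda}\,\mathbb E[X_n\mid\mathcal F_t^{\rm pre}]\le\alpha_*^{-\lambda}e^{-2\kappa n}.
$$

This proves (6) once $\kappa n\ge\lambda\log(1/\alpha_*)$. ∎

For a mixture, it suffices that one component satisfies Assumption 2(c) and has weight at least a constant $\pi_*>0$. Apply the argument to that component, with $\pi_*\alpha_*$ in place of $\alpha_*$.

## D Proof of the Gain Bound

The total gain is $J(\Theta_T)-J(\Theta_0)=\sum_{t\le T}A_t\Delta_t$, and

$$
A_t\Delta_t=A_t(\Delta_t)_+-A_t\min\{(-\Delta_t)_+,\varepsilon\}-A_t(-\Delta_t-\varepsilon)_+ .
$$

By (6), $\mathbb E[A_t(\Delta_t)_+]\ge(1-e^{-\kappa n})\,\mathbb E[(\Delta_t)_+]$.

For the last term, use $A_t\le\alpha_tM_{t,n}$. The factor $\alpha_t(-\Delta_t-\varepsilon)_+$ is $\mathcal F_t^{\rm pre}$-measurable and vanishes unless the round is null. Theorem 2 therefore gives

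$$
\mathbb E[A_t(-\Delta_t-\varepsilon)_+]\le\mathbb E[\alpha_t(-\Delta_t-\varepsilon)_+].
$$

Summing over $t$ proves Theorem 4. ∎
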